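# Random Linear Programming Problems Requiring a Large Number of Iterations from the Worst Initial Vertex

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $P=\{x\in\mathbb R^d: a_i\cdot x\le 1,\ 1\le i\le n\}$, where the $a_i$ are independent standard Gaussian vectors and $n/d\to\lambda>2$, and let a nonzero linear objective be fixed in advance. It is shown that, with probability tending to 1, $P$ has a vertex from which the simplex algorithm with Dantzig's rule requires at least $2^{\gamma(d/\log^2d)^{1/3}}$ iterations, where $\gamma>0$ depends only on $\lambda$. The same is true for Bland's rule, and for Dantzig's rule after any rescaling of the variables fixed in advance. For the steepest-edge and greatest-improvement rules the corresponding bound is $2^{\gamma d^{1/3}}$. The initial vertex depends on the data, and nothing is claimed about a start chosen independently of them.

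## INTRODUCTION

Klee [11] distinguished two measures of the work of the simplex algorithm. One is the expected number of iterations for a random problem. The other is the maximum number, taken over all problems of a given size and all initial vertices. The two have since been studied separately. The maximum is exponential for Dantzig's rule [12], Bland's rule [3], the greatest-improvement rule [9] and the steepest-edge rule [7]. The expectation is polynomial for the shadow-vertex rule, both on random problems [5] and on randomly perturbed ones [15]. The exponential examples are delicately constructed, and it is natural to suppose that a random problem contains nothing like them.

Klee's maximum involves two choices, that of the problem and that of the initial vertex. The present note shows that the second choice alone produces a superpolynomial number of iterations. Consider $n$ Gaussian inequalities in $d$ variables, with $n/d\to\lambda>2$. (For $\lambda<2$ the feasible region is unbounded with probability tending to 1 [17].) With probability tending to 1, the feasible region has a face which is a Klee–Minty cube of dimension about $(d/\log^2d)^{1/3}$, and Dantzig's rule, once started at the top of this cube, visits all of its vertices before leaving it. One cube serves for all objective directions outside a set of very small measure (Theorem 1). For a fixed objective, another face detains the steepest-edge and greatest-improvement rules for $2^{\gamma d^{1/3}}$ iterations (Theorem 2). A version in standard form is given in Theorem 3.

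In the proof, a few inequalities are set aside. The others determine exponentially many well-separated faces. The reserved inequalities are then revealed one binary order of magnitude at a time, roughly speaking, and at each stage we retain faces on which they are approaching prescribed forms. The main difficulty is that nearly $d$ edges leave the final face at each of its vertices, and the pivot rule must decline all of them at every step.

## I. THE SIMPLEX ALGORITHM ON A RANDOM POLYTOPE

Let $a_1,\dots,a_n$ be independent standard Gaussian vectors in $\mathbb R^d$, forming the rows of a matrix $A$. The *variables* are the affine forms $\varphi_i(x)=1-a_i\cdot x$, and $P$ is the set on which all of them are nonnegative. Almost surely $P$ is simple. We minimize $\varphi_0(x)=c\cdot x$, where $c\ne0$.

Throughout, $d\to\infty$ and $n/d\to\lambda>2$. *With high probability* means with probability tending to 1. The letters $C$ and $\gamma$ denote positive constants, depending only on $\lambda$, which may change from line to line.

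At a vertex, exactly $d$ variables vanish. These are *nonbasic*, and there is a unique expression
$$\varphi_0=\text{const}+\sum_{i\ \text{nonbasic}}\mu_i\varphi_i .$$
The numbers $\mu_i$ are the *reduced costs*. The edge along which $\varphi_i$ becomes positive is *improving* if $\mu_i<0$. Among the improving edges:

- *Dantzig's rule* takes the one with the most negative $\mu_i$. If the variables are rescaled to $\alpha_i\varphi_i$ with $\alpha_i>0$, as in [11], it uses $\mu_i/\alpha_i$ instead.
- *Bland's rule* takes the one with the least index $i$.
- The *greatest-improvement rule* takes the one with the largest total decrease of $\varphi_0$.
- The *steepest-edge rule* takes the one with the largest *slope*, that is, decrease of $\varphi_0$ per unit of Euclidean length.

The support function of a compact convex set $K$ is written $K^*(u)=\max_{x\in K}u\cdot x$. We use the following known facts, in which $g$ is a standard Gaussian vector. For (A), (B), and Urysohn's inequality in (D), see [2].

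(A) If $f$ is 1-Lipschitz and $m$ is the mean or the median of $f(g)$, then each of the events $f(g)\ge m+s$ and $f(g)\le m-s$ has probability at most $e^{-s^2/2}$. Also, $\|A\|\le2\sqrt n$ with high probability.

(B) (Sudakov.) If $u_1,\dots,u_M$ have mutual distances at least $\delta$, then $E\max_i g\cdot u_i\ge\gamma_0\delta\sqrt{\log M}$, where $\gamma_0>0$ is absolute.

(C) (Gordon [8].) If $G$ is an $N\times d$ standard Gaussian matrix and $Z$ is a compact set of unit vectors in $\mathbb R^N$, then $E\min_{\|u\|=1}\max_{z\in Z}z\cdot Gu\ge E\max_{z\in Z}g\cdot z-\sqrt d$.

(D) (Vaaler [16].) A central $k$-dimensional section of $[-1,1]^N$ has volume at least $2^k$. (Urysohn.) For a convex body $K\subset\mathbb R^k$, the average of $K^*$ over the unit sphere is at least $(\operatorname{vol}K/\operatorname{vol}B)^{1/k}$, where $B$ is the unit ball.

## II. A LEMMA ON GAUSSIAN VECTORS

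The first lemma says that a Gaussian vector comes very close to many members of a large family of convex sets, provided that different members are thin in different directions.

**LEMMA 1.** *For each $\delta>0$ there is a constant $C$ with the following property. Let $1\le k\le d$, $0<\rho\le\frac12$ and $L=\log(d/\rho)$. Let $\mathcal I$ be a finite set with $|\mathcal I|\ge e^{CkL}$. For each $\alpha\in\mathcal I$, let $K_\alpha=-K_\alpha$ be a compact convex set in $\mathbb R^d$ and let $t_\alpha$ be a vector of norm at most $\sqrt k$. Suppose that*

*(i) for each $\alpha$, $\operatorname{dist}(g,K_\alpha)\le\sqrt k$ with probability at least $\frac12$;*

*(ii) whenever $\alpha\ne\beta$ and $u,u'$ are unit vectors with $K_\alpha^*(u)\le\sqrt k$ and $K_\beta^*(u')\le\sqrt k$, we have $\|u-u'\|\ge\delta$.*

*Then with probability at least $1-CLe^{-k/C}$, at least $e^{-CkL}|\mathcal I|$ indices $\alpha$ satisfy $\operatorname{dist}(g,\,t_\alpha+CK_\alpha)\le\rho$.*

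Proof. Put $\kappa=\min(1,\gamma_0\delta/3)$ and $\theta=(1-\kappa^2/36)^{1/2}$, and let
$$s_j=\tfrac16\kappa\theta^j,\qquad D_j=3\sqrt k\,\theta^j,\qquad b_j=\frac{D_j}{\kappa\sqrt k},\qquad B_j=\sum_{i<j}(b_i+s_i).$$
The $B_j$ are bounded in terms of $\delta$. Choose $J=O(L)$ with $6\sqrt d\,\theta^J\le\rho$. Since $\sum_{j<J}s_j^2+\theta^{2J}=1$, we may write
$$g=\sum_{j<J}s_jg_j+\theta^Jg_J$$
with independent standard Gaussian vectors $g_j$. Call $\alpha$ *alive* at time $j$ if $\sum_{i<j}s_ig_i-t_\alpha$ differs from a point of $B_jK_\alpha$ by a vector $f_\alpha$ of norm at most $D_j$. Every index is alive at time 0.

Condition on $g_0,\dots,g_{j-1}$, and let $\alpha$ be alive at time $j$. Let $p_\alpha$ be the point of $b_jK_\alpha$ nearest to $f_\alpha$, and put $e_\alpha=f_\alpha-p_\alpha$. Then $e_\alpha\cdot p_\alpha=b_jK_\alpha^*(e_\alpha)\ge0$, so that
$$\|e_\alpha\|^2+2b_jK_\alpha^*(e_\alpha)\le D_j^2.\tag{1}$$
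Similarly write $g_j=p'_\alpha+e'_\alpha$, where $p'_\alpha$ is the nearest point of $K_\alpha$. The index $\alpha$ is alive at time $j+1$ provided that $\|e_\alpha+s_je'_\alpha\|\le\theta D_j$.

Consider a group of $M=\lceil e^k\rceil$ indices alive at time $j$. By (i) and (A), all of them satisfy $\|e'_\alpha\|\le3\sqrt k$, except with probability $Me^{-2k}\le2e^{-k}$. If some member has $\|e_\alpha\|<D_j/2$, then for that member
$$\|e_\alpha+s_je'_\alpha\|\le D_j/2+\kappa D_j/6\le\theta D_j .$$

Otherwise, (1) shows that the unit vectors $u_\alpha=e_\alpha/\|e_\alpha\|$ satisfy $K^*_\alpha(u_\alpha)\le\kappa\sqrt k$. By (ii) their mutual distances are at least $\delta$. By (B) and (A), except with probability $e^{-\kappa^2k/2}$, some member has $g_j\cdot u_\alpha\le-2\kappa\sqrt k$. Since $|p'_\alpha\cdot u_\alpha|\le\kappa\sqrt k$, that member has $e'_\alpha\cdot u_\alpha\le-\kappa\sqrt k$. As $s_j=\kappa D_j/(18\sqrt k)$,
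$$\|e_\alpha+s_je'_\alpha\|^2\le D_j^2-s_jD_j\kappa\sqrt k+9s_j^2k=\theta^2D_j^2 .$$

Thus each group has a survivor, except with probability $3e^{-\kappa^2k/2}$. Divide the living indices into as many disjoint groups as possible. By Markov's inequality, at least half of the groups have survivors, except with probability $6e^{-\kappa^2k/2}$. So each stage divides the number of living indices by at most $4M$, as long as that number is at least $M$; the hypothesis on $|\mathcal I|$ ensures this for all $J$ stages.

Finally, $\|g_J\|\le3\sqrt d$ except with probability $e^{-2d}$. Every index alive at time $J$ then satisfies the conclusion, because $D_J+3\sqrt d\,\theta^J\le\rho$. This completes the proof of the lemma.

## III. A LARGE FAMILY OF FACES

Let $p$ and $q$ be integers with $\log^2d\le q\le p\le\sqrt d$. The rows $a_1,\dots,a_p$ will be called *special* and the others *ordinary*. For a set $T$ of at most $d$ ordinary indices, define
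$$F_T=\{x:\varphi_i(x)=0\text{ for }i\in T\},\qquad \bar a_T=\frac1{|T|}\sum_{i\in T}a_i,$$
$$Z_T=\Big\{\sum_{i\in T}\beta_ia_i:\ \sum_{i\in T}\beta_i=0,\ |\beta_i|\le1\Big\}.$$
Linear programming duality gives $Z_T^*(u)=\min_{t\in\mathbb R}\sum_{i\in T}|a_i\cdot u-t|$.

The *dual vectors* of $T$ are the vectors $w_i$ ($i\in T$) in the span of these rows for which $a_j\cdot w_i=\delta_{ij}$ ($j\in T$). The norm of $w_i$ is the reciprocal of the distance from $a_i$ to the span of the other rows of $T$. In particular, it does not increase when $T$ is replaced by a subset containing $i$.

**LEMMA 2.** *There are positive constants $\gamma_1,R$ and $\delta\le\frac15$, depending only on $\lambda$, such that with high probability the following holds. The ordinary inequalities imply $\|x\|\le R$, the matrix of ordinary rows has norm at most $2\sqrt n$, and these rows determine a family $\mathcal S$ of at least $e^{\gamma_1d}$ sets, each of $d-q$ ordinary indices, such that:*

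*(a) for $S\in\mathcal S$, the $q$-flat $F_S$ contains a point $x_S$ at which all ordinary variables outside $S$ are at least $d^{-2}$;*

*(b) the dual vectors of each $S\in\mathcal S$ have norm at most $d^3$;*

*(c) if $S\ne S'$ are in $\mathcal S$, and $T\subset S$, $T'\subset S'$ omit at most $\delta d$ indices each, then unit vectors $u,u'$ with $Z_T^*(u)\le\delta d$ and $Z_{T'}^*(u')\le\delta d$ satisfy $\|u-u'\|\ge\delta$;*

*(d) if $d^{0.6}\le k\le d/2$, each $S\in\mathcal S$ has a subset of size $|S|-k$ whose dual vectors have norm at most $10/\sqrt k$.*

Proof. Let $G$ be the matrix of ordinary rows. Apply (C), with $Z$ the set of nonnegative unit vectors, and then (A). With high probability, the positive part of $Gu$ has norm at least $\sqrt{n/2}-\sqrt d-o(\sqrt d)\ge\gamma\sqrt d$ for every unit vector $u$. If $x$ satisfies the ordinary inequalities, the positive part of $Gx$ has norm at most $\sqrt n$. Hence $\|x\|\le R$.

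Put $d_0=d-q$. Identify $\mathbb R^{d_0}$ with the span of the first $d_0$ coordinate axes, and let $a_i^\circ$ be the projection of $a_i$ onto it. Let $P_0$ be the polyhedron defined in $\mathbb R^{d_0}$ by the ordinary inequalities. Take an independent standard Gaussian vector $h\in\mathbb R^{d_0}$. Let $E_S$ be the event that $h\cdot x$ is maximized over $P_0$ at the vertex $x_S$ whose vanishing variables are indexed by $S$. These events are disjoint up to null sets, and with high probability one of them occurs. On $E_S$ we have $h=\sum_{i\in S}\nu_ia_i^\circ$ with all $\nu_i>0$.

We first show that the set $S$ chosen in this way satisfies (a) and (b) with high probability. Given $E_S$, $h$ and the rows of $S$, each other ordinary $a_j\cdot x_S$ is a centered normal variable conditioned to be at most 1. Its density on $[\frac12,1]$ is bounded by an absolute constant. So (a) fails with probability $O(nd^{-2})$.

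For (b), change variables from $h$ to $\nu$ and integrate out the other rows. On $E_S$, the joint density of $\nu$ and the rows of $S$ is proportional to
$$\exp\Big(-\tfrac12\sum_{i\in S}\|a_i\|^2-\tfrac12\Big\|\sum_{i\in S}\nu_ia_i^\circ\Big\|^2\Big)\cdot|\det(a_i^\circ)_{i\in S}|\cdot\Phi(1/\|x_S\|)^{n-p-d_0},$$
where $\Phi$ is the normal distribution function. Fix $i\in S$, and condition on $\nu$ and on the other rows of $S$. The last two factors depend on $a_i$ only through its projection onto the plane
$$\Pi=\{y\in\mathbb R^{d_0}:\text{the numbers }a_j\cdot y\ (j\in S,\ j\ne i)\text{ are all equal}\}.$$
The first factor is Gaussian in $a_i$, with variance $(1+\nu_i^2)^{-1}$ in each of the first $d_0$ coordinates and variance 1 in the others. Hence the component of $a_i$ orthogonal to $\Pi$ is Gaussian, with variance at least $(1+\nu_i^2)^{-1}$ in every direction.

Since $q\ge2$, some unit vector $u$ is orthogonal to $\Pi$ and to the other rows of $S$, and $1/\|w_i\|\ge|a_i\cdot u|$. If $\nu_i\le d$, the conditional probability that $|a_i\cdot u|\le d^{-3}$ is $O(d^{-2})$. But $\sum\nu_i=h\cdot x_S\le R\|h\|\le d$ with high probability. Summing over $i$ and $S$ shows that (b) holds with high probability.

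Next we count the sets. The polytope $P_0$ contains the set on which all ordinary $|a_i\cdot x|$ are at most 1. By Vaaler's theorem its volume is at least $(2/\|G\|)^{d_0}$. Urysohn's inequality then shows that the mean of $P_0^*(h)$ over $h$ is at least $2\gamma\sqrt d$, and $P_0^*$ is $R$-Lipschitz.

Consequently, with high probability the ordinary rows are such that, for a set of $h$ of measure at least $\frac12$, the chosen $S$ satisfies (a), (b) and $h\cdot x_S\ge\gamma\sqrt d$. A single $S$ accounts for measure at most $\exp(-\gamma^2d/2R^2)$. So there are at least $e^{2\gamma_1d}$ sets satisfying (a) and (b), for some $\gamma_1>0$. Choose $\varepsilon_0>0$ so small that $\big(\sum_{j\le\varepsilon_0d}\binom nj\big)^2\le e^{\gamma_1d}$. A greedy selection yields a family $\mathcal S$ of size at least $e^{\gamma_1d}$ in which distinct members satisfy $|S\setminus S'|\ge\varepsilon_0d$.

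For (c), take $\delta\le\varepsilon_0/8$. Then $|T|,|T'|\ge d/2$ and $N=|T\cup T'|\ge(1+\varepsilon_0/2)d$. If the conclusion fails, the bound on $\|G\|$ gives a unit vector $u$ and numbers $|t|,|t'|\le C$ with
$$\sum_{i\in T}|a_i\cdot u-t|+\sum_{i\in T'\setminus T}|a_i\cdot u-t'|\le C\delta d .$$
After increasing $C$, we may take $(u,t,t')$ from a fixed $\delta$-net of size $(C/\delta)^{d+2}$. For a fixed point of the net, the probability of this inequality is at most the volume of an $\ell_1$-ball of radius $C\delta d$ in $\mathbb R^N$, which is at most $(C\delta)^N$. For small $\delta$,
$$(C/\delta)^{d+2}(C\delta)^{(1+\varepsilon_0/2)d}\le5^{-n}.$$
There are at most $4^n$ pairs $T,T'$, so (c) holds with high probability.

For (d), fix disjoint sets $T$ and $I$ of ordinary indices, of sizes $d_0-k$ and $k$. Given the rows of $T$, the squared distances from the rows of $I$ to their span are independent $\chi^2_{q+k}$ variables. The probability that all are below $k/100$ is at most $e^{-k^2}$. Since there are at most $3^n$ pairs $T,I$, with high probability this happens for none of them.

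Now choose $T\subset S$ of size $d_0-k$ whose rows span a parallelepiped of greatest volume. Some $j\in S\setminus T$ has $a_j$ at distance at least $\sqrt k/10$ from the span of $T$. By maximality, each $a_i$ with $i\in T$ is at least as far as $a_j$ from the span of $T\setminus\{i\}$. This proves (d) and completes the proof of the lemma.

From now on the ordinary rows are fixed and have these properties. Note that $\|\bar a_T\|\le2\sqrt{n/|T|}\le C$ when $|T|\ge d/2$.

**LEMMA 3.** *Let $q\le k\le\delta d$, $\omega\ge k^{-1/2}$, $0<\rho\le\frac12$ and $L=\log(d/\rho)$. Let $\mathcal S'\subset\mathcal S$ have at least $e^{CkL}$ members. For each $S\in\mathcal S'$, let a vector $t_S$ of norm at most $\sqrt k$ be given, together with a subset $T\subset S$, of size at least $d-k$, whose dual vectors have norm at most $\omega$. Then, except with probability $CLe^{-k/C}$, an independent standard Gaussian vector $g$ lies within $\rho$ of*
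$$t_S+C\omega\sqrt{\log d}\;Z_T$$
*for at least $e^{-CkL}|\mathcal S'|$ members $S$.*

Proof. We apply Lemma 1, with $5k$ in place of $k$, to the sets $K_S=5\omega\sqrt{\log d}\,Z_T$. If $K_S^*(u)\le\sqrt{5k}$, then $Z_T^*(u)\le k\le\delta d$. So (ii) follows from Lemma 2(c).

For (i), let $w_i$ be the dual vectors of $T$. Their sum $x^0$ is the point of $F_T$ nearest the origin, so $\|x^0\|\le\|x_S\|\le R$. Put $\beta_i=g\cdot(w_i-x^0/|T|)$. These numbers sum to zero, and each has standard deviation at most $2\omega$. So all satisfy $|\beta_i|\le5\omega\sqrt{\log d}$, except with probability $2d^{-2}$. Moreover
$$g-\sum_{i\in T}\beta_ia_i=g^\perp+(g\cdot x^0)\,\bar a_T,$$
where $g^\perp$ is the component of $g$ orthogonal to the rows of $T$. The mean square of the right side is at most $k+C\le5k/4$. Its norm is therefore at most $\sqrt{5k}$ with probability at least $\frac34$. This proves (i), and the lemma follows.

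Taking $T=S$, $k=q$ and $\omega=d^3$, we obtain what will be called the *fine case* of Lemma 3. It places $g$ within $\rho$ of $t_S+d^4Z_S$, and it divides the size of the family by at most $e^{CqL}$.

The vectors $t_S$ will be chosen as follows. Let $f$ be an affine form on $F_S$, with gradient $\nabla f$ parallel to $F_S$. The *target* of $f$ is
$$t=\big(1-f(x_S)+\nabla f\cdot x_S\big)\,\bar a_S-\nabla f .$$
Since $\bar a_S\cdot x=1$ on $F_S$, we have $1-t\cdot x=f(x)$ there. Also
$$\|t-\bar a_S\|\le C\big(|f(x_S)|+\|\nabla f\|\big).\tag{2}$$
Every vector of $Z_S$ is orthogonal to every point of $F_S$. Therefore, if $a_j$ lies within $\rho$ of $t+\operatorname{span}Z_S$, then
$$\varphi_j(x)=f(x)+e\cdot x\quad\text{on }F_S,\qquad\text{for some } e \text{ with }\|e\|\le\rho.\tag{3}$$

## IV. TWO SMALL PROBLEMS

We need two problems whose behavior survives a change of $\varepsilon=e^{-C_0r}$ in their coefficients, where $r$ is large and $C_0$ is a large absolute constant.

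The following remark serves for both. Suppose that a simple polytope is defined by $O(r)$ forms with bounded coefficients, and that its vertices have norm $O(r)$. Suppose that at each vertex the matrix of the nonbasic forms has an inverse of norm $e^{O(r)}$, and the other forms are at least $e^{-O(r)}$. Then a change of at most $\varepsilon$ in the coefficients moves each vertex and each reduced cost by at most $e^{O(r)}\varepsilon$. The moved vertices are feasible and nondegenerate, and each edge at a moved vertex ends at the corresponding moved neighbor. Since the graph of a polyhedron is connected, the new system defines a polytope of the same combinatorial type.

The first problem is the Klee–Minty cube in the form given by Kitahara and Mizuno [10], with different right sides and a slight rescaling. For $y\in\mathbb R^r$ and $1\le i\le r$, put $\pi_i=2-i/r$ and
$$\psi_{2i-1}=\frac{y_i}{\pi_i},\qquad \psi_{2i}=\frac1{\pi_i}\Big(4^{i-r}-y_i-2\sum_{j<i}y_j\Big).$$
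The objective is $\psi_0=\pm(y_1+\dots+y_r)$, with either sign.

**LEMMA 4.** *Even after a change of at most $\varepsilon$ in the coefficients of $\psi_0,\dots,\psi_{2r}$, the following statements hold. The inequalities $\psi_j\ge0$ ($1\le j\le2r$) define a combinatorial $r$-cube contained in $\|y\|\le2$. At each vertex one form of each pair $\psi_{2i-1},\psi_{2i}$ is nonbasic, and its reduced cost is within $1/(4r)$ of $\pm\pi_i$. Bland's rule, started at the vertex maximizing $\psi_0$, visits all $2^r$ vertices.*

Proof. Consider the unchanged problem. The constraints give $0\le y_j\le4^{j-r}$, so $\psi_{2i-1}+\psi_{2i}\ge4^{i-r}/6$. The region is therefore a cube, with one nonbasic form in each pair. For $Y_i=y_1+\dots+y_i$ we have
$$Y_i=Y_{i-1}+\pi_i\psi_{2i-1}=4^{i-r}-Y_{i-1}-\pi_i\psi_{2i}.$$
These identities show that the inverse matrices have bounded entries and that the reduced cost of the $i$th pair is $\pm\pi_i$. They also show that a pivot in the $i$th pair reverses the signs for the pairs $1,\dots,i$ and no others.

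Assign to a vertex the number $\sum2^{i-1}$, summed over the pairs with negative reduced cost. This number is $2^r-1$ at the maximizing vertex, and each pivot of Bland's rule lowers it by 1. The remark above completes the proof.

The second problem is a deformed product of hexagons in the sense of [1]. Following Jeroslow [9], it places an unattractive step before each attractive one. Its coordinates are $u_1,z_1,\dots,u_r,z_r,\xi$, with $z_0=0$, and its objective is $z_r$. Its $6r+3$ forms are
$$z_i-\tfrac1{10}z_{i-1}\pm100^{-i}u_i,\qquad 1-z_i-\tfrac1{10}z_{i-1}\pm100^{-i}u_i,\qquad1\pm u_i\qquad(1\le i\le r),$$
together with $1\pm\xi$ and $\xi$. The last form will be called the *pin*.

**LEMMA 5.** *Even after a change of at most $\varepsilon$ in the coefficients of these $6r+3$ forms, the following statements hold. The forms define a simple polytope on which all coordinates are less than 2 in absolute value. From a suitable vertex, both the greatest-improvement rule and the steepest-edge rule make $3(2^r-1)$ steps with the pin nonbasic, each having decrease and slope at least $\frac12 10^{-2r}$. At each vertex on the way, the matrix of nonbasic forms has an inverse of norm at most $10^{3r}$. The edge direction which raises the pin at unit rate is within $10^{-3r}$ of the unit vector of the $\xi$-axis.*

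Proof. Consider the unchanged problem. For fixed $z_{i-1}\in[0,1]$, the six forms of *level* $i$ define a hexagon in the $(u_i,z_i)$-plane, contained in $0\le z_i\le1$. It has two *tips*, where $u_i=0$. It has four *slanted* sides, each of height $100^{-i}$, and two *upright* sides, each of height between $0.78$ and $1$. The polytope is combinatorially the product of these hexagons and the interval $0\le\xi\le1$.

At the three lower vertices of a hexagon $z_i=\text{const}+z_{i-1}/10$, and at the three upper ones $z_i=\text{const}-z_{i-1}/10$. Solving level by level shows that the inverse matrices have entries at most $100^r$. The forms which do not vanish at a vertex are at least $100^{-r}$ there.

An edge arising from a side of level $i$ has length between $0.7$ and $1.1$. It changes $z_r$ by $10^{-r-i}$ if the side is slanted, and by at least $0.78\cdot10^{i-r}$ if it is upright. Both rules therefore prefer an improving upright edge to any slanted one, and among slanted edges they prefer the lowest level. These preferences hold by a factor of at least 2. Edges parallel to the $\xi$-axis give no decrease.

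Which tip of a level is the better depends only on the higher levels. It changes exactly when a higher level crosses an upright side. Suppose that levels $1,\dots,i$ are at their worse tips and that no higher level has an improving upright edge. We claim that either rule brings levels $1,\dots,i$ to their better tips in $3(2^i-1)$ steps, without moving a higher level.

By induction, the levels below $i$ first move to their better tips. Level $i$ then takes one of its two slanted edges, and immediately afterwards an upright edge. The lower levels are now at their worse tips, and the only improving edge of level $i$ is slanted. So the lower levels repeat their passage, after which level $i$ takes its last step. The total is $2\cdot3(2^{i-1}-1)+3$, as claimed.

Take $i=r$ and $\xi=0$. The remark at the beginning of this section completes the proof.

## V. THE LONG PATHS

**THEOREM 1.** *Suppose that $n/d\to\lambda>2$. There is $\gamma>0$ such that, for $r=\lfloor\gamma(d/\log^2d)^{1/3}\rfloor$, with high probability there exist a face $F$ of $P$ and a unit vector $v$ for which the following conditions are satisfied:*

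*(a) $F$ is a combinatorial $r$-cube;*

*(b) for every $c\ne0$ with $|c\cdot v|\ge4^{-r}\|c\|$, Dantzig's rule, started at the vertex of $F$ which maximizes $\varphi_0$, visits all $2^r$ vertices of $F$ without leaving $F$ and without ties;*

*(c) the same path is followed by Bland's rule, and by Dantzig's rule for every rescaling with $0<\alpha_1\le\dots\le\alpha_n$.*

The directions excluded in (b) have spherical measure at most $2^{-r}$. The distribution of $P$ is invariant under rotations and under permutations of the rows. Hence, for any objective and any rescaling fixed in advance, with high probability some initial vertex requires at least $2^r-1$ iterations.

Proof. Apply Lemma 2 with $p=2r$ and $q=r$, and put $\tau=d^{-5}$. For each $S\in\mathcal S$, choose an orthonormal basis $v_1,\dots,v_r$ of the directions of $F_S$. Introduce coordinates $y$ on $F_S$ by
$$x=x_S+\tau\big[(y_1+\dots+y_r)v_1+4^{-r}\varepsilon\,(y_2v_2+\dots+y_rv_r)\big].$$
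If $|c\cdot v_1|\ge4^{-r}\|c\|$, then on $F_S$
$$\varphi_0=\text{const}+\tau|c\cdot v_1|\,\tilde\psi_0(y),$$
where $\tilde\psi_0$ has coefficients within $\varepsilon$ of those of $\pm(y_1+\dots+y_r)$.

Let $\eta=e^{-C_1r}$, and let $t_{S,j}$ be the target of the form $\eta\psi_j$ of Lemma 4. By (2), the constant $C_1$ can be chosen so that
$$\|t_{S,j}-\bar a_S\|\le e^{-r}\qquad\text{and}\qquad\tau4^{-r}/\eta\ge e^r .$$
Put $\rho=\varepsilon\eta/(R+1)$. We shall show that with high probability some $S\in\mathcal S$ satisfies
$$\operatorname{dist}\Big(a_j,\ t_{S,j}+\frac1{20r}Z_S\Big)\le\rho\qquad(1\le j\le2r).\tag{4}$$

Treat the special rows in turn, retaining at each stage the sets which satisfy (4) for the rows already treated. Write $a_j=\sigma_0g'+\sigma g''$, where $\sigma=d^{-5}$, $\sigma_0=\sqrt{1-\sigma^2}$, and $g',g''$ are independent standard Gaussian vectors.

First apply Lemma 3 to $g'$. Use the subsets of Lemma 2(d) which omit $k_0=\lceil C_2r^2\log d\rceil$ indices, and take $k=2k_0$, $\omega=10/\sqrt{k_0}$, accuracy $\sigma$, and the vectors $t_{S,j}/\sigma_0$. For a sufficiently large constant $C_2$, the sets retained satisfy
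$$\sigma_0g'\in t_{S,j}+\frac1{40r}Z_S+e_S\qquad\text{with }\|e_S\|\le\sigma .$$
Then apply the fine case to $g''$, with accuracy $\rho$ and the vectors $-e_S/\sigma$. This cancels $e_S$ up to an error of at most $\rho$, and adds a vector of $\sigma d^4Z_S\subset\frac1{40r}Z_S$. Thus (4) holds for the row $a_j$.

The first application divides the size of the family by at most $\exp(Cr^2\log^2d)$. The second divides it by at most $\exp(Cr^2)$, since $\log(d/\rho)=O(r)$. The total loss over all $2r$ rows is at most $\exp(Cr^3\log^2d)$. For small $\gamma$ this is less than $e^{\gamma_1d/2}$, so the family remains large enough throughout. The total probability of failure is $O(r^2e^{-r/C})$. This establishes (4).

Fix such an $S$, and let $F=P\cap F_S$ and $v=v_1$. By (3), the forms $\varphi_j/\eta$ ($j\le2r$) have coefficients, in the coordinates $y$, within $\varepsilon$ of those of the $\psi_j$. By Lemma 4 they define a cube in $F_S$. This cube lies within $d^{-4}$ of $x_S$, so by Lemma 2(a) all ordinary variables outside $S$ are positive on it. Hence the cube is $F$, which proves (a).

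At a vertex of $F$, the nonbasic indices are those of $S$ together with a set $J$ of $r$ special indices, and
$$c=-\sum_{j\in J}\mu_ja_j-\sum_{i\in S}\mu_ia_i.\tag{5}$$
Restricting $\varphi_0$ to $F_S$ shows that the $\mu_j$ with $j\in J$ are the reduced costs of Lemma 4 multiplied by
$$\Lambda=\tau|c\cdot v|/\eta\ge e^r\|c\|.$$
Thus $\Lambda/2<|\mu_j|<3\Lambda$ for $j\in J$, and $|\mu_j|$ decreases strictly as $j$ increases in $J$.

Let $w_i$ be a dual vector of $S$. By (4) and Lemma 2(b), every special row satisfies
$$|a_j\cdot w_i|\le\frac1{|S|}+\frac1{20r}+d^3(e^{-r}+\rho)\le\frac1{10r}.$$
Taking the inner product of (5) with $w_i$ gives
$$|\mu_i|\le d^3\|c\|+r\cdot3\Lambda\cdot\frac1{10r}<\frac\Lambda2\qquad(i\in S).$$

So whenever some special variable has negative reduced cost, the first such variable has the most negative reduced cost of all. It remains the strict winner after division by nondecreasing numbers $\alpha_i$. All the rules in (b) and (c) therefore follow the path of Lemma 4. This completes the proof.

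**THEOREM 2.** *Suppose that $n/d\to\lambda>2$ and that $c\ne0$ is fixed in advance. There is $\gamma>0$, depending only on $\lambda$, such that with high probability $P$ has a vertex from which both the greatest-improvement rule and the steepest-edge rule require at least $2^{\gamma d^{1/3}}$ iterations.*

Proof. Let $r=\lceil\gamma d^{1/3}\rceil$, and apply Lemma 2 with $p=6r+3$ and $q=2r+1$. By rotational invariance we may take $c$ to be an independent uniformly distributed unit vector. With high probability, for at least half of the sets $S\in\mathcal S$ the component $c_S$ of $c$ parallel to $F_S$ has norm at least $1/d$. Discard the other sets.

Introduce coordinates $Y=(u_1,z_1,\dots,u_r,z_r,\xi)$ on $F_S$ by $x=x_S+\tau OY$. Here $\tau=d^{-5}$, and $O$ is a linear isometry which takes the $z_r$-axis to the direction of $c_S$. Then $\varphi_0=\text{const}+\tau\|c_S\|z_r$ on $F_S$, and $c$ is orthogonal to the image of the $\xi$-axis.

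Assign the special rows to the forms of Lemma 5, with $a_1$ assigned to the pin. Multiply the pin by $\eta=10^{-7r}\tau$ and the other forms by $\tau$, and let $t_{S,j}$ be the resulting targets. By (2) their norms are bounded. Put $\rho=\varepsilon\eta/(R+1)$. We shall find $S$ for which
$$\operatorname{dist}(a_j,\ t_{S,j}+\operatorname{span}Z_S)\le\rho\qquad(1\le j\le p),\tag{6}$$
$$|a_1\cdot w_i|\ge d^{-12}\qquad\text{for every dual vector }w_i\text{ of }S.\tag{7}$$

For $j\ge2$, the fine case of Lemma 3 gives (6) at the cost of a factor $e^{Cr^2}$. For $j=1$, write $a_1=\sigma_0g'+\sigma g''$ as before, now with $\sigma=d^{-9}$. Apply the fine case to $g'$ with accuracy $\sigma$. For a fraction at least $d^{-Cq}$ of the sets, we obtain a point
$$b_S\in t_{S,1}+\operatorname{span}Z_S\qquad\text{with}\qquad\|\sigma_0g'-b_S\|\le\sigma .$$

Let $I_S=\{i\in S:|\sigma_0g'\cdot w_i|\le\sigma d^5\}$. Any linear combination $\sum\beta_iw_i$ has norm at least $\|\beta\|/(2\sqrt n)$. Hence any $k$ of the numbers $g'\cdot w_i$ have joint density at most $(2\sqrt n)^k$, and
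$$\Pr(|I_S|\ge k)\le d^k\big(C\sigma d^5\sqrt n\big)^k\le d^{-2k}.$$
Take $k=C_3q$ with $C_3$ a large constant. By Markov's inequality, with high probability at least half of the retained sets have $|I_S|<k$. Keep only those.

For such a set, choose $i_0\in S\setminus I_S$ and put
$$b'_S=b_S+\sigma d^{-2}\sum_{i\in I_S}\pm(a_i-a_{i_0}),$$
where the $i$th sign is that of $b_S\cdot w_i$ (either sign if this is zero). Then $\|b'_S-\sigma_0g'\|\le2\sigma$. Apply Lemma 3 to $g''$, with $T=S\setminus I_S$, $\omega=d^3$, accuracy $\rho$, and the vectors $(b'_S-\sigma_0g')/\sigma$. At the cost of another factor $e^{Cr^2}$, this places $a_1$ within $\rho$ of $b'_S+\sigma d^4Z_T$. In particular (6) holds for $j=1$.

For $i\in I_S$ the vector $w_i$ is orthogonal to $Z_T$, so
$$|a_1\cdot w_i|\ge\sigma d^{-2}-d^3\rho .$$
For $i\notin I_S$,
$$|a_1\cdot w_i|\ge\sigma d^5-2\sigma d^3-\sigma d^4-d^3\rho .$$
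Both bounds imply (7). The total loss is $e^{Cr^3}$, which is less than $e^{\gamma_1d/2}$ for small $\gamma$. So with high probability some $S$ satisfies (6) and (7).

By (3) and Lemma 2(a), the face $P\cap F_S$ is a similar copy of a polytope covered by Lemma 5. Each step of the path in that lemma has, in $P$, slope at least $10^{-2r}/(2d)$ and decrease at least $\tau10^{-2r}/(2d)$. It remains to examine the edges which leave the face.

At a vertex of the path, the edge along which $\varphi_i$ ($i\in S$) increases at unit rate has a direction of the form $D=-w_i+\tau O\Delta$. Let $\ell_j$ be the linear part of the $j$th perturbed form of Lemma 5. The rate of change of $\varphi_j$ along $D$ is
$$a_1\cdot w_i+\eta\,\ell_1(\Delta)\quad(j=1),\qquad\qquad a_j\cdot w_i+\tau\,\ell_j(\Delta)\quad(j\ge2).$$
These rates vanish for the nonbasic special variables. Thus $\ell_1(\Delta)=m$, where $m=-a_1\cdot w_i/\eta$, and (7) gives $|m|\ge d^{-12}10^{7r}/\tau$. For the other nonbasic forms, $|\ell_j(\Delta)|\le d^4/\tau$, because $\|a_j\|\le2\sqrt n$ with high probability.

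By the last two statements of Lemma 5, $\Delta/m$ lies within $2\cdot10^{-3r}$ of the unit vector $e_\xi$ of the $\xi$-axis. Since $\|w_i\|\le d^3$, the vector $D/(\tau m)$ lies within $3\cdot10^{-3r}$ of $Oe_\xi$, which is orthogonal to $c$. The slope of the edge is therefore at most $4\cdot10^{-3r}$.

The two variables corresponding to $1\pm\xi$ have the value $(1+o(1))\tau$ at the vertex. One of them decreases along $D$ at the rate $(1+o(1))\tau|m|$. So the edge has length at most $2\tau$, and its total decrease is at most $8\tau10^{-3r}$.

Both the slope and the decrease are smaller than those of every step of the path. Neither rule leaves the face during its first $3(2^r-1)$ iterations, and the proof is complete.

## VI. REPRESENTATION IN STANDARD FORM

**THEOREM 3.** *Suppose that $m/n$ tends to a limit in the open interval $(\frac12,1)$. Let the entries of an $m\times n$ matrix $B$ and of a vector $f\in\mathbb R^n$ be independent standard normal variables, and let $\mathbf 1$ be the vector of ones. Consider the problem of minimizing $f\cdot z$ subject to $Bz=B\mathbf 1$ and $z\ge0$. There is $\gamma>0$, depending only on the limit, such that with high probability:*

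*(a) the feasible region is a simple $(n-m)$-polytope;*

*(b) from the worst initial feasible basis, Dantzig's rule requires at least $2^{\gamma(n/\log^2n)^{1/3}}$ iterations;*

*(c) the same bound holds for Bland's rule, and for Dantzig's rule after any one rescaling of the variables fixed in advance.*

Proof. Put $d=n-m$, so that $n/d\to\lambda>2$. The null space of $B$ and the column space of $A$ are both uniformly distributed $d$-dimensional subspaces of $\mathbb R^n$. We may therefore suppose that they coincide. The map $x\mapsto\mathbf 1-Ax$ then carries $P$ onto the feasible region and carries $\varphi_i$ to $z_i$. This gives (a).

Up to a constant, the objective becomes $c\cdot x$ with $c=-A^Tf$, and the reduced costs of the two problems agree. Let $v$ be as in Theorem 1. Given $A$, the number $c\cdot v$ is normal with standard deviation $\|Av\|$. This is at least $1/R$, since $P$ lies in the ball of radius $R$. Also $\|c\|\le4n$ with high probability. So $|c\cdot v|\ge4^{-r}\|c\|$ with high probability, and Theorem 1 gives (b) and (c). For a prescribed rescaling, the variables are first numbered so that the factors are nondecreasing.

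## VII. COMMENTS

The examples of [3, 7, 9, 12], unified in [1], are specially constructed problems. Some such constructions survive perturbation. Bach, Black, Huiberts and Kafer [4] observe this for Bland's rule when only the nonzero coefficients are perturbed, and Christ and Yannakakis [6] prove results of the same kind for policy iteration. There the long path is present before the noise is added. Here every coefficient of $A$ is noise. We know of no published superpolynomial lower bound on the length of a monotone path in a Gaussian polytope with $n=O(d)$.

\* \* \* \* \* \* \* \* \*

There is no conflict with the polynomial bounds of Borgwardt [5] and of Spielman and Teng [15]. They concern the shadow-vertex rule, started by a prescribed procedure. Theorems 1 and 2 show that, for the four rules considered here, no polynomial bound valid for all initial vertices can hold in the Gaussian model. This also applies to the smoothed model with right side $\mathbf 1$, at every noise level, since that model includes perturbations of the zero matrix. A polynomial average-case analysis of one of these rules would have to show that its particular starting procedure avoids the faces constructed above. Whether it does so is not decided here.

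\* \* \* \* \* \* \* \* \*

Klee [11] ends with a comparison of five extremal path lengths. The third concerns the greatest-improvement rule, and the fourth concerns arbitrary monotone paths. Theorem 2 shows that both kinds of path reach length $2^{\gamma d^{1/3}}$ in a typical Gaussian polytope. He also points out that Dantzig's rule is sensitive to rescaling of the variables. Theorem 1 shows that no rescaling fixed in advance removes its long paths. Rescalings computed from the data are not covered in general.

\* \* \* \* \* \* \* \* \*

Lemma 1 is in the spirit of Lueker's theorem [13] that random subset sums approximate every target in a fixed interval with exponential accuracy. The use of the nearest point of a convex set to a Gaussian vector recalls Rothvoss's method in discrepancy theory [14].

The exponent $\frac13$ has a simple explanation. The small problems have about $r^2$ coefficients, each of which is prescribed to about $r$ binary digits, while the choice of a face supplies only $O(d)$ digits. This is a heuristic count, and no upper bound on the number of iterations is proved in this note.
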